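# A Sharp Trade-off between Two Hierarchical Nuisance Functions under Covariate Shift with Worst-Case Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference for a target mean under covariate shift when the density ratio and the conditional mean belong to two different hierarchical interaction models, with smoothness $\beta_i\ge1$ and orders $t_i$. The response is bounded and the dimension is fixed. The source covariates have an unknown density, bounded above and below, with respect to a known reference measure. Put $\gamma_i=\beta_i/t_i$ and $s_i=2\beta_i\gamma_i/(\beta_i+1)$, and let $a$ be the smallest of the four numbers $\gamma_i$ and $s_i/(1+2s_i)$. Once the dimension and the model sizes exceed fixed constants, the minimax exponent, in the worst case over reference measures, is $\min\{1/2,\lambda\}$, where

$$\lambda=\min\{\gamma_1,s_1(1-2a)\}+\min\{\gamma_2,s_2(1-2a)\}.$$

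Thus uniform root-$N$ consistency is impossible if $\lambda<1/2$. If $\lambda>1/2$, a corrected orthogonal moment function is efficient and its empirical likelihood obeys Wilks' theorem. The number $\lambda$ equals the exponent of the usual product of nuisance rates only when $\beta_1=\beta_2=1$ and $t_1=t_2$. The estimator needs the model parameters and is not computationally efficient.

## 1 Introduction

In transfer learning under covariate shift, responses are recorded in a source population and conclusions are wanted for a target population in which only covariates are seen. Two nuisance functions link the populations: the covariate density ratio $r_0$ and the conditional mean $m_0$. Yan and Chen (2024) base empirical likelihood (EL) inference on a Neyman orthogonal moment function. They require the product of the two nuisance errors to be $o_p(N^{-1/2})$, so that smoothness of one nuisance can pay for roughness of the other.

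With many covariates, this requirement needs low-dimensional structure. Remark 2 of Yan and Chen points to the hierarchical interaction models of Bauer and Kohler (2019), in which neural networks attain the rate $N^{-\gamma/(1+2\gamma)}$ up to logarithms. For these rates the product condition reads

$$\frac{\gamma_1}{1+2\gamma_1}+\frac{\gamma_2}{1+2\gamma_2}>\frac12 .\tag{1.1}$$

This paper asks how far the trade-off (1.1) can be improved by any method. For bounded responses, fixed dimension and the covariate laws of Condition 1 below, we find the exact answer apart from the boundary case.

### 1.1 Related works

**Smooth and sparse nuisances.** For Hölder classes on a common cube, the root-$N$ threshold is $\gamma_1+\gamma_2=1/2$ (Robins et al., 2008, 2009; Liu et al., 2017). The estimators project on a known basis, which hierarchical classes do not supply. Hirshberg and Wager (2021) obtain root-$N$ inference by balancing over a Donsker regression class, which corresponds to $\gamma_2>1/2$. Bradic et al. (2019) study the corresponding threshold under approximate sparsity.

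**Black-box nuisances.** The product rate of Chernozhukov et al. (2018) is optimal when only the nuisance rates are known (Balakrishnan et al., 2023). Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) improve on it by separating approximation error from stochastic error, and the first two treat hierarchical models as examples. Optimality in these works is structure-agnostic. Chernozhukov and Shi (2026) correct the second-order bias on a learned low-dimensional space.

**Techniques.** Our lower bound uses moment matching (Wu and Yang, 2016; Zeng et al., 2024) and random coding in the manner of Han and Verdú (1993). The upper bound borrows three ideas:

- adding features until a residual is uncorrelated with a class (Hébert-Johnson et al., 2018);
- iterated imputation (Healy and Westmacott, 1956);
- enlarging a nonconvex model so that projection nearly contracts (Jain et al., 2014).

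### 1.2 Our contributions

First, we prove a lower bound for every pair of smoothness levels $\beta_i\ge1$ and orders $t_i$, with a least favorable covariate design. It has four regimes. In two of them, one nuisance stores a sign pattern entry by entry while the other generates it from much shorter tables. One of these mixed regimes can determine the root-$N$ threshold.

Second, we attain the bound, up to an arbitrarily small power of $N$, for every known reference measure. Learning good features for each nuisance and multiplying the two errors does not suffice when the classes differ. We instead use the residual of the harder nuisance to select features from the class of the easier one. These features can be too fine to learn from the easier nuisance itself.

### 1.3 Organization

Section 2 gives the setup and Section 3 the lower bound. Section 4 constructs a bias correction, which Section 5 uses for inference. Section 6 compares thresholds and Section 7 discusses limitations. Proofs are in the supplementary material (SM).

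## 2 Notation and problem setup

We observe $N$ independent copies of $(\delta,X,(1-\delta)Y)$, where $X\in[0,1]^d$ and $\tau=\mathbb P(\delta=1)\in(0,1)$ is fixed and known. The law of $Z=(X,Y)$ is $P$ in the source population ($\delta=0$) and $Q$ in the target population ($\delta=1$). Write $r_0=dQ_X/dP_X$, $m_0(x)=\mathbb E(Y\mid X=x)$ and $\theta_0=\mathbb E_QY$.

The Hölder ball $H^\beta(\mathbb R^t,B)$ consists of functions whose partial derivatives of order less than $\beta$ are bounded by $B$, with those of the highest such order $k$ being $(\beta-k)$-Hölder with constant $B$.

**Definition 1.** The class $\mathcal H(\beta,t)$, with size parameters $J$ and $B$, consists of the functions $v_J$ obtained from

$$v_j=h_j(Z_j),\qquad Z_j=A_j\,(x^{\mathsf T},v_1,\dots,v_{j-1})^{\mathsf T}\in\mathbb R^t,\qquad j=1,\dots,J,$$

where $h_j\in H^\beta(\mathbb R^t,B)$ and the matrices $A_j$ have entries in $[-B,B]$.

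For suitable $J$ and $B$, this includes the Bauer–Kohler models of order $t$ and any fixed level with bounded coefficients. The difference of two members is a member with larger $J$ and $B$.

**Condition 1.** (i) $P_{Y|X}=Q_{Y|X}$ and $|Y|\le B$. (ii) For a known probability measure $\mu$ on $[0,1]^d$, the unknown density $p_0=dP_X/d\mu$ satisfies $B^{-1}\le p_0\le B$.

**Condition 2.** $r_0\in\mathcal H(\beta_1,t_1)$ and $m_0\in\mathcal H(\beta_2,t_2)$, where $\beta_i\ge1$ and $\beta_i,t_i,J,B,d$ are fixed and known.

No smoothness of $p_0$ is assumed. Taking $\mu$ uniform gives the usual assumption of a density bounded above and below. Let $\mathcal P(\mu)$ be the set of pairs $(P,Q)$ satisfying both conditions. Define

$$\gamma_i=\frac{\beta_i}{t_i},\qquad s_i=\frac{2\beta_i^2}{t_i(\beta_i+1)},\qquad a=\min_{i=1,2}\min\Big\{\gamma_i,\frac{s_i}{1+2s_i}\Big\},$$

$$b_i=\min\{\gamma_i,\ s_i(1-2a)\},\qquad \lambda=b_1+b_2 .$$

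Then $s_i\ge\gamma_i$, $0<a<1/2$ and $\min(b_1,b_2)=a$.

For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\mu)$. The Euclidean norm is $|\cdot|$. We write $x\lesssim y$ for $x\le Cy$ and $x\lessapprox y$ for $x\le Cy\log^CN$. Constants may depend on the fixed parameters and on a small number $\eta>0$, but not on $N,\mu,P,Q$. Throughout, $N$ is large.

## 3 Minimax lower bound

**Theorem 3.1.** Let $d\ge3(t_1+t_2)+1$, $J\ge3$ and $B\ge B_0(\beta_1,t_1,\beta_2,t_2)$. For every $\eta>0$ there are absolutely continuous measures $\mu_N$ such that

$$\liminf_{N\to\infty}\ \inf_{\hat\theta}\ \sup_{\mathcal P(\mu_N)}\mathbb P\big(|\hat\theta-\theta_0|\ge N^{-\min\{1/2,\lambda\}-\eta}\big)\ge\frac12 .$$

The infimum includes estimators that know $\mu_N$.

The proof is in Section A of the SM. Its distributions satisfy Condition 1 of Yan and Chen (2024). Their conditional densities are linear in $y$ and bounded away from zero.

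The index $s$ arises as follows. A hierarchical function of amplitude $K^{-\gamma}$ can store a table of $K$ signs. At the same amplitude it can multiply this table by another with $K^{1/\beta}$ signs. The products look independent until $N$ times the squared amplitude reaches $\Delta=K^{(\beta+1)/(2\beta)}$, and $K^{-\gamma}=\Delta^{-s}$. The larger of the two nuisance amplitudes determines how large $\Delta$ must be for both.

Suppose that $b_1=a$; otherwise exchange the indices. The four regimes of $\lambda$ are:

| | $b_2=\gamma_2$ | $b_2=s_2(1-2a)$ |
|---|---|---|
| $a=\gamma_1$ | $\gamma_1+\gamma_2$ | $\gamma_1+s_2(1-2\gamma_1)$ |
| $a=s_1/(1+2s_1)$ | $s_1/(1+2s_1)+\gamma_2$ | $(s_1+s_2)/(1+2s_1)$ |

In particular,

$$\lambda>\frac12\iff s_2>\frac12\quad\text{and}\quad\gamma_2+\min\Big\{\gamma_1,\frac{s_1}{1+2s_1}\Big\}>\frac12 .\tag{3.1}$$

## 4 Estimation of the second-order bias

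Reserve $\lfloor N/\log N\rfloor$ observations and call the rest the main sample. A *block* consists of $n=\lfloor N/\log^4N\rfloor$ source and $n$ target observations. We use $O(\log^2N)$ disjoint blocks, which the reserve supplies with probability tending to one. Each step uses new blocks, and the outputs of earlier steps are treated as fixed.

On one block, fit $\tilde m\in\mathcal H(\beta_2,t_2)$ by least squares. Fit $\tilde r\in\mathcal H(\beta_1,t_1)$ by minimizing the empirical version of $\mathbb E_Pr^2-2\mathbb E_Qr$. The orthogonal moment function built from these pilots has bias $-\Xi$, where

$$\Xi=\int(r_0-\tilde r)(m_0-\tilde m)\,dP_X .$$

Of the errors $r_0-\tilde r$ and $m_0-\tilde m$, let $f$ be one whose index has $b_i=a$, and let $g$ be the other. Write $(\gamma_f,s_f)$ and $(\gamma_g,s_g)$ for their indices, and put

$$b=\min\{\lambda-a,1/2\},\qquad p=p_0/B\in[B^{-2},1].$$

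Then $\Xi=B\langle pf,g\rangle$. Section B of the SM shows that, with probability tending to one,

$$\|f\|,\ \|g\|\le N^{-a/3}.\tag{4.1}$$

### 4.1 Features for a hierarchical class

A *step function* is constant on the cubes of the grid of mesh $1/N$. Cubes of $\mu$-measure zero are ignored.

**Lemma 4.1.** Consider $\mathcal H(\beta,t)$, with indices $\gamma,s$, and let $N^{-1/2}\le\varepsilon\le1$. There is a finite family of *$\varepsilon$-atoms* $\phi=(\phi_1,\dots,\phi_L)$, with $L\lesssim\log N$, having the following properties.

(i) The component $\phi_l$ is an $\mathbb R^{K_l}$-valued step function from a set of at most $e^{H_l}$ functions, where $H_l\ge1$ and $K_lH_l+H_l^2\lessapprox\varepsilon^{-2/s}$.

(ii) $\sup_x|\phi(x)|^2\lessapprox\max(\varepsilon^{-1/\gamma},\varepsilon^{-2})$.

(iii) For each $h\in\mathcal H(\beta,t)$ there are an atom $\phi$ and a vector $v$ with $\|h-v^{\mathsf T}\phi\|_\infty+|v|\lessapprox\varepsilon$.

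For a finite list $W$ of atoms, let $\phi_W$ be their concatenation. Let $T_W$ be the operator on $L_2(\mu)$ with kernel $\phi_W(x)^{\mathsf T}\phi_W(y)$, and put

$$R_W=(I+T_W)^{-1},\qquad S_W=I-R_W .$$

These operators are known. They satisfy $0\preceq S_W\preceq I$, $S_W\preceq T_W$ and

$$\langle F,R_WF\rangle=\min_v\{\|F-v^{\mathsf T}\phi_W\|^2+|v|^2\}.\tag{4.2}$$

Concatenation of lists is written $W+W'$.

### 4.2 Sketches and feature selection

The construction works with unknown functions through noisy versions of them. A random element $\xi$ of $L_2(\mu)$ is *sub-Gaussian with proxy $\sigma^2$* if $\mathbb Ee^{\langle\xi,\varphi\rangle}\le e^{\sigma^2\|\varphi\|^2/2}$ for all $\varphi$. An event is *negligible* if its probability is $\lessapprox1/N$.

**Definition 2.** In both parts, $\xi$ is sub-Gaussian with proxy $\lessapprox1/N$.

(i) A *copy* of $u$ is a computed random function $\hat u$ such that, outside a negligible event, $\hat u=u+\xi$ and $\|\hat u-u\|_\infty\le N^{-\eta/3}$.

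(ii) A *sketch* of $F$ is a computed functional $\hat F(\varphi)=n^{-1}\sum_{i\le n}U_i\varphi(X_i)$ of the following kind. There is a $\sigma$-field $\mathcal G$ for which $\xi$ is measurable. Given $\mathcal G$, and outside a negligible event in $\mathcal G$, the pairs $(X_i,U_i)$ are i.i.d., $|U_i|\lesssim1$, the law of $X_i$ is at most a constant times $\mu$, and
$$\mathbb E\{U_i\varphi(X_i)\mid\mathcal G\}=\langle F+\xi,\varphi\rangle\quad\text{for all }\varphi.$$

For an operator $S$ whose kernel is a step function in each argument, $S\hat F$ denotes the function $x\mapsto\hat F(S(x,\cdot))$.

**Lemma 4.2.** (i) One block gives a sketch of $pf$ or of $pg$, with $\xi=0$. Given a copy of $u$ with $\|u\|_\infty\lesssim1$, one block gives a sketch of $(1-p)u$, of $pf+(1-p)u$, or of $p(f-u)$.

(ii) Let $S$ have a step kernel, with $0\preceq S\preceq I$ and $\sup_xS(x,x)\le N^{1-\eta}$. If $\hat F$ is a sketch of $F$, then $S\hat F$ is a copy of $SF$.

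Each operation adds $O(1/n)$ to the proxy and $O(1/N)$ to the exceptional probability. They can therefore be composed $O(\log N)$ times.

Now take the atoms of one class at $O(\log N)$ values of $\varepsilon$. Give each $\varepsilon$-atom a price, depending only on $\varepsilon$, with

$$\operatorname{price}(\varepsilon)\ge N^{\eta-1}\varepsilon^{-1/s}.\tag{4.3}$$

The *cost* of a list is the sum of its prices.

**Lemma 4.3.** Let $\|F\|\lesssim1$, and let $A\lesssim1$ be a known budget. Assume that

(a) some list $W^\circ$, possibly empty, has $\langle F,R_{W^\circ}F\rangle+\operatorname{cost}(W^\circ)\le A$;

(b) every list $W$ of cost at most $A$ has $\sup_xT_W(x,x)\le N^{1-2\eta}$.

From $O(1)$ independent sketches of $F$ one can compute a list $V$ with $\sup_xS_V(x,x)\le N^{1-\eta}$ and the following property. Outside a negligible event, for every list $W$ and every $u=v^{\mathsf T}\phi_W$,

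$$\langle F,(R_V-R_{V+W})F\rangle\lesssim\operatorname{cost}(W),\tag{4.4}$$

$$\langle R_VF,u\rangle^2\lesssim\operatorname{cost}(W)\,\{|v|^2+\langle u,R_Vu\rangle\}.\tag{4.5}$$

The list $V$ may contain polynomially many adaptively chosen atoms, yet (4.4) holds at the price of a single atom. This is what allows the two nuisances to have unequal difficulty.

The function $h=S_VF$ can be large on a small set. We *split* it by taking one copy $\hat h$ and setting

$$c=\hat h\,\mathbb 1(|\hat h|>4B+1),\qquad u=h-c .$$

The function $c$ is known, and a new copy of $h$ minus $c$ is a copy of $u$. When $\|\hat h-h\|_\infty\le1/4$, we have pointwise

$$|u|\le4B+2,\qquad|c|\le2|h|,\qquad|u-y|\le|h-y|\ \text{ for all }|y|\le2B.\tag{4.6}$$

The known part $c$ is handled by balancing, as in Hirshberg and Wager (2021).

**Lemma 4.4.** For known $c\in L_2(\mu)$, two blocks give an estimator of $\langle c,g\rangle$ with mean absolute error $\lessapprox\|c\|N^{-\min(\gamma_g,1/2)}$.

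### 4.3 The estimator

Put

$$\alpha=N^{-a+(1+4\gamma_f)\eta},\qquad\rho=\alpha N^{-b+2\eta}+N^{-1/2-\eta}.$$

Whenever a sketch or copy is needed, it is generated anew by running the earlier steps, with their lists and known parts fixed, on unused blocks.

**Stage 1: approximating $f$.** Start from $M_0=pf$, and let $\alpha_k=\{1-1/(2B^2)\}^k$. At step $k$, apply Lemma 4.3 to $M_k$ using the class of $f$, the single precision $\varepsilon=\alpha_kN^{-\eta}$, the price $N^\eta\varepsilon^2$ and the budget $2\alpha_k^2$. Split $S_VM_k$, call its bounded part $w_k$, and set

$$M_{k+1}=pf+(1-p)w_k.$$

Stop after the first step with $\alpha_k\le\alpha$, and let $w$ be the last $w_k$.

**Stage 2: removing correlation with the class of $g$.** Start from $F_0=p(f-w)$. For $0\le k<k_1=\lceil B^2\log N\rceil$, apply Lemma 4.3 to $F_k$ using the class of $g$. Use all precisions $\varepsilon_j=2^{-j}N^{-a/3}\ge N^{-b}$ with $j\ge0$, the prices $\rho^2/\varepsilon_j^2$ and the budget $4\alpha^2$. With the resulting list $V_k$, split $S_{V_k}F_k=c_k+u_k$ and set $F_{k+1}=(1-p)u_k$. Telescoping gives

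$$pf=p\Big(w+\sum_ku_k\Big)+\sum_kc_k+\sum_kR_{V_k}F_k+F_{k_1}.\tag{4.7}$$

Finally, apply a sketch of $pg$ to the sum of independent copies of $w$ and the $u_k$. Add the estimate of $\langle\sum_kc_k,g\rangle$ from Lemma 4.4, and multiply by $B$. Call the result $\hat\Xi$.

**Theorem 4.1.** Under Conditions 1 and 2, for every sufficiently small $\eta>0$,

$$|\hat\Xi-\Xi|\le N^{-\lambda+4(1+\gamma_f)\eta}+N^{-1/2-\eta/4}$$

with probability tending to one, uniformly over $\mu$ and $\mathcal P(\mu)$.

The proofs for this section are in Section B of the SM.

## 5 Empirical likelihood inference

For an estimating function $\mathbf g(Z,\theta)$, the orthogonal moment function of Yan and Chen (2024) is

$$\Psi_i(\theta;r,\mathbf m)=\frac{1-\delta_i}{1-\tau}\,r(X_i)\{\mathbf g(Z_i,\theta)-\mathbf m(X_i,\theta)\}+\frac{\delta_i}{\tau}\,\mathbf m(X_i,\theta).$$

At the true nuisances, with $\mathbf m_0(x,\theta)=\mathbb E\{\mathbf g(Z,\theta)\mid X=x\}$, write $\Psi_i^0=\Psi_i(\theta_0;r_0,\mathbf m_0)$.

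For a given $\theta$, apply Section 4 with each coordinate of $\mathbf g(Z,\theta)$ as the response. On the main sample, of size $N_0$, define

$$\hat\Psi_i(\theta)=\Psi_i(\theta;\tilde r,\tilde{\mathbf m})+\hat\Xi(\theta),$$

$$\ell(\theta)=-2\max\Big\{\sum_i\log(N_0q_i):q_i\ge0,\ \sum_iq_i=1,\ \sum_iq_i\hat\Psi_i(\theta)=0\Big\}.$$

For the mean, $\mathbf g=Y-\theta$ and a single run suffices. Take $\tilde{\mathbf m}=\tilde m-\theta$, keep $\hat\Xi$ fixed, and let $\hat\theta$ solve $\sum_i\hat\Psi_i(\theta)=0$.

**Theorem 5.1.** (i) Assume Conditions 1 and 2. For any $\eta'>0$ and sufficiently small $\eta$, the estimator of the mean satisfies

$$\hat\theta-\theta_0=\frac1{N_0}\sum_i\Psi_i^0+o_p(N^{-1/2})+O_p(N^{-\lambda+\eta'})$$

uniformly over $\mu$ and $\mathcal P(\mu)$.

(ii) Let $\mathbf g$ have a fixed number $k$ of coordinates, with $\mathbb E_Q\mathbf g(Z,\theta_0)=0$. Assume that Conditions 1 and 2 hold with each coordinate of $\mathbf g(Z,\theta_0)$ in place of $Y$, and that the eigenvalues of $\operatorname{Var}(\Psi_i^0)$ are bounded away from zero. If $\lambda>1/2$ and $\eta$ is sufficiently small, then $\ell(\theta_0)\to\chi^2_k$ in distribution.

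Theorems 3.1 and 5.1 identify the worst-case minimax exponent as $\min\{1/2,\lambda\}$. For $\lambda>1/2$, the estimator $\hat\theta$ has the efficient influence function of Chen et al. (2008). Confidence regions for general estimating equations then follow by inverting $\ell$.

## 6 Related methods

We first compare with the product condition. The definitions give

$$s_i(1-2a)\ge\frac{s_i}{1+2s_i}\ge\frac{\gamma_i}{1+2\gamma_i}.$$

So $\lambda$ is at least the left side of (1.1), with equality exactly when $\beta_1=\beta_2=1$ and $t_1=t_2$. For two Lipschitz hierarchical models of equal order, no method improves the product threshold in the worst case. In every other case, the correction gives a second-order exponent strictly above that of the product bound.

As an example, let $t_1=t_2=6$ and $\beta_1=1$. Then $a=1/8$, and the thresholds for $\beta_2$ are:

| Criterion | Threshold for $\beta_2$ |
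|---|---|
| Product condition (1.1) | $9$ |
| Donsker regression class | $3$ |
| **Exact worst-case threshold (3.1)** | $\mathbf{9/4}$ |
| Hölder classes on a common six-dimensional cube | $2$ |

At $\beta_2=9/4$ we have $s_2=27/52>1/2$. The binding constraint is therefore $s_1/(1+2s_1)+\gamma_2>1/2$, which comes from a mixed regime.

## 7 Discussion

The product condition can usually be weakened for hierarchical nuisances, but in general not as far as the Hölder threshold. Our results leave open the boundary $\lambda=1/2$ and factors of order $N^{o(1)}$.

The least favorable reference measures depend on $N$ and concentrate on many small sets. The upper bound holds for every reference measure, but a particular one, such as the uniform measure, may allow a faster rate. We do not prove the upper bound without a known reference measure or for diverging $d$. The estimator uses sample splitting and exhaustive search, so it establishes what is statistically attainable and is not a practical algorithm.

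# Supplementary material

## A Proof of Theorem 3.1

Let $Y$ have conditional density $\{1+3m_0(x)y\}/2$ on $[-1,1]$. If $\lambda\ge1/2$, take $\mu$ uniform, $p_0=r_0=1$ and $m_0=\pm N^{-1/2-\eta/2}$. The Hellinger distance between the two samples tends to zero, which proves the claim.

Otherwise, we prove a lower bound of order $N^{-\lambda-(s_1+s_2)\eta}$. This suffices because $\eta$ is arbitrary.

**Step 1: cells and priors.** Call the index $i$ *direct* if $b_i=\gamma_i$, and *factored* otherwise. If some index is direct, let $D=\lceil N^{1+\eta}\rceil$ and fix an integer $q>1/\eta$. Choose a law for $(p,z)\in[1/2,3/2]\times\{\pm1\}$ with

$$\mathbb E(pz)>0,\qquad\mathbb E(p^kz)=0\quad(2\le k\le q).\tag{A.1}$$

Such a law exists because $p,\dots,p^q$ are linearly independent on $q$ distinct positive points: solve for signed weights and normalize their absolute values. If neither index is direct, take $D=N^3$, $q=1$ and $p=z=1$.

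There are $D$ cells, with independent copies $(p_j,z_j)$ and with signs $\xi_j$ independent of them. Cell $j$ consists of three small cubes labeled $e=-1,0,1$, whose positions are chosen in Step 4. The measure $\mu$ is uniform on each cube, with masses $1/(4D)$, $1/(2D)$ and $1/(4D)$. Set $p_0=p_j$ for $e=\pm1$ and $p_0=2-p_j$ for $e=0$.

Under the hypothesis $\iota\in\{\pm1\}$, set on cube $(j,e)$

$$r_0=1+\alpha_1e\,\xi_jz_{1j},\qquad m_0=\iota\,\alpha_2e\,\xi_jz_{2j},\qquad\alpha_i=cN^{-b_i-s_i\eta},$$

with $c$ a small constant. Here $z_{ij}=z_j$ for one direct index, if there is one, and $z_{ij}=1$ otherwise.

Every cell has mass $1/D$ under both $P_X$ and $Q_X$. Moreover,

$$\theta_0=\iota\,\frac{\alpha_1\alpha_2}{2D}\sum_jp_jz_j .$$

By (A.1), $\iota\theta_0\gtrsim\alpha_1\alpha_2$ with prior probability tending to one. It remains to make the two mixtures of data laws close in total variation, with nuisances in the required classes. The cell labels of the observations have the same law under all parameters, so we condition on them.

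**Step 2: independent signs.** Suppose first that the $\xi_j$ are independent and uniform. The density of one observation in cell $j$ is affine in

$$p_j,\qquad p_j\xi_jz_{1j},\qquad\iota p_j\xi_jz_{2j}.$$

Expand the product of at most $q$ such densities. A monomial that depends on $\iota$ has odd degree in the third variable. To survive averaging over $\xi_j$, it must also have odd degree in the second. It is then a multiple of $p_j^kz_j$ with $2\le k\le q$, and its expectation vanishes.

The two mixtures therefore coincide unless some cell contains more than $q$ observations. This has probability at most $D(N/D)^{q+1}\to0$. If both indices are direct, we use these independent signs.

**Step 3: signs generated from short tables.** Put $\Delta=N^{1-2a+\eta}$. For a factored index of smoothness $\beta$, define

$$K=\lceil\Delta^{2\beta/(\beta+1)}\rceil,\qquad k=\lceil\Delta^{2/(\beta+1)}\rceil,$$

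so that $Kk\ge\Delta^2$. If one index is factored, take independent uniform $\sigma\in\{\pm1\}^k$ and $\chi\in\{\pm1\}^K$, and set

$$\xi_j=\sigma_{u(j)}\chi_{v(j)} .$$

If both are factored, let $(K,k)$ belong to the larger smoothness and $(K',k')$ to the other, so that $k\le k'$. Use the same formula with

$$\chi_l=\sigma'_{u'(l)}\chi'_{v'(l)},$$

where $\sigma'$ and $\chi'$ are further independent uniform sign vectors of lengths $k'$ and $K'$. The maps $u,v,u',v'$ are deterministic and are chosen below.

Fix $\iota$, and let $n_j$ be the number of observations in cell $j$. Let $L_j^\pm$ be their law given $\xi_j=\pm1$, averaged over $(p_j,z_j)$. Write $\bar L_j=(L_j^++L_j^-)/2$ and $dL_j^\pm/d\bar L_j=1\pm l_j$. Convexity and subadditivity of squared Hellinger distance give

$$\vartheta_j:=\int l_j^2\,d\bar L_j\le\int\Big(\sqrt{dL_j^+}-\sqrt{dL_j^-}\Big)^2\lesssim n_j(\alpha_1^2+\alpha_2^2).$$

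Thus $\vartheta:=\sum_j\vartheta_j\lesssim N^{1-2a}=o(\Delta)$. Also $\vartheta_j\le1$.

The coordinatewise product of two independent draws of $\xi$ has the law of $\xi$. Hence one plus the chi-squared divergence of the new mixture from that of Step 2 equals

$$\mathbb E_\xi\prod_j(1+\vartheta_j\xi_j).$$

Average this over maps whose values are independent and uniform. With bars denoting averages of coordinates, averaging over $u,v$ gives

$$\mathbb E\prod_j(1+\vartheta_j\bar\sigma\bar\chi)\le\mathbb E\exp(\vartheta\bar\sigma\bar\chi).$$

For uniform signs and $0\le x<1$, we have $\mathbb E\exp(xk\bar\sigma^2/2)\le(1-x)^{-1/2}$. Also $2\sqrt{Kk}\,|\bar\sigma\bar\chi|\le k\bar\sigma^2+K\bar\chi^2$. With one factored index, it follows that

$$\mathbb E\exp(\vartheta|\bar\sigma\bar\chi|)\le(1-\vartheta/\Delta)^{-1}\to1.$$

With two factored indices, Hoeffding's lemma applied to $u',v'$ gives

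$$\mathbb E\exp(\vartheta\bar\sigma\bar\chi)\le\mathbb E\exp\Big(\vartheta|\bar\sigma'\bar\chi'|+\frac{\vartheta^2\bar\sigma^2}{2K}\Big)\le\Big(1-\frac\vartheta\Delta\Big)^{-1}\Big(1-\frac{\vartheta^2}{\Delta^2}\Big)^{-1/2}\to1 .$$

These bounds are uniform in the cell labels. So some deterministic maps make the sum of the two divergences, for $\iota=\pm1$ and averaged over labels, tend to zero. Fix such maps. By Step 2 and the triangle inequality, the total variation distance between the two hypotheses tends to zero.

**Step 4: hierarchical realization.** Let $\psi$ be smooth, supported in $(-1/2,1/2)^t$ and equal to one near zero. If $\omega\ge1$ and $|y_\nu|\le\omega^{-\beta}$, then

$$x\mapsto\sum_{\nu\in\mathbb Z^t}y_\nu\psi(\omega x-\nu)\tag{A.2}$$

has Hölder norm bounded in terms of $\beta,t$, and equals $y_\nu$ near $\nu/\omega$. Assign $3t_i$ separate coordinates to nuisance $i$, and drop the index $i$ from $\beta,t$.

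For a direct index, take $\omega\asymp D^{1/t}$ and give each cube $(j,e)$ its own grid point in $t$ coordinates. One node (A.2) realizes arbitrary values of size $O(D^{-\gamma_i})$. This covers $\alpha_i$, since $s_i\ge\gamma_i$.

For a factored index, write $K$ for the length of its own long table. Apart from the sign $\iota$, the required value is $\alpha_ie$ times an entry of that table, times entries of at most two sign tables of length $O(K^{1/\beta})$. Take $\omega=CK^{1/t}$ with $C$ large. Two inner nodes (A.2) with frequency $\omega^{1/\beta}$, each using $t$ coordinates, read the short tables. Their outputs are $v_1,v_2\in\{\pm1/\omega\}$.

In the remaining $t$ coordinates, encode $e$ and the address in the long table by a grid point $x'$, with distinct codes at least $7/\omega$ apart. The input

$$x'+(v_1+2v_2,0,\dots,0)^{\mathsf T}$$

is a grid point that identifies the code and both signs. A third node (A.2) returns the required product. The available amplitude is $\omega^{-\beta}\asymp\Delta^{-s_i}$, which covers $\alpha_i$.

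For $r_0$, add the constant one to the last node. Use one more coordinate to make all cubes disjoint, and make them small enough that every node is constant on each. Their positions depend only on the fixed maps. Thus all parameters lie in one model $\mathcal P(\mu_N)$. Testing $\iota$ by the sign of an estimator completes the proof. ∎

## B Proofs for Section 4

### B.1 Standard facts and the pilots

We use the following results.

**(F1)** A $\beta$-Hölder ball on a bounded cube of $\mathbb R^t$ has sup-norm $\varepsilon$-entropy $O(\varepsilon^{-t/\beta})$ (Kolmogorov and Tikhomirov, 1959). Since the nodes are Lipschitz, the same bound holds for $\mathcal H(\beta,t)$ and for the maps $Z_j$.

**(F2)** A bounded family of $\beta$-Hölder functions supported in a fixed cube has wavelet expansions $\sum_{l\ge0}\sum_\nu c_{l\nu}\psi_{l\nu}$ with $O(2^{lt})$ terms at level $l$. Here $|c_{l\nu}|\lesssim2^{-l\beta}$, $\sum_\nu|\psi_{l\nu}|\lesssim1$ and $\sum_\nu|\nabla\psi_{l\nu}|\lesssim2^l$ (Meyer, 1992).

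**(F3)** Let $\mathcal L$ be a uniformly bounded class with sup-norm entropy $O(\varepsilon^{-1/\gamma})$, and let $\nu_n$ be the empirical measure of $n$ draws from $\nu$. Symmetrization and Dudley's bound (van der Vaart and Wellner, 1996) give, for any fixed multiplier $c$,

$$\mathbb E\sup_{h\in\mathcal L}|(\nu_n-\nu)(ch)|\lessapprox\|c\|_{L_2(\nu)}\,n^{-\min(\gamma,1/2)}.$$

**(F4)** Let $\Gamma$ be a sum of independent positive semidefinite matrices of dimension $D$, each of norm at most $M$. If $x\ge6\|\mathbb E\Gamma\|_{\rm op}$, then $\mathbb P(\|\Gamma\|_{\rm op}\ge x)\le D2^{-x/M}$ (Tropp, 2012).

The excess risk of each pilot is its squared $L_2(P_X)$ error. By (F3), its expectation is $\lessapprox N^{-a}$. Markov's inequality gives (4.1). Minimizations over infinite sets are understood to within $N^{-2}$.

### B.2 Proof of Lemma 4.1

The inputs $Z_j$ lie in a fixed cube, so we may assume that the $h_j$ have compact support. Round the $A_j$ to a grid of mesh $\varepsilon$, which changes $h$ by $O(\varepsilon)$. Let $h_{jl}$ be level $l$ of $h_j$ in (F2). Define real numbers $l_1,l_0,\varepsilon_0$ by

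$$2^{-l_1\beta}=\varepsilon,\qquad l_0=l_1\frac{\beta+1}{2\beta},\qquad\varepsilon_0=2^{-l_0\beta}.$$

Let $h_j^0$ keep the levels $l\le l_0$, with coefficients rounded to multiples of $\varepsilon/(l_1+1)$. Denote the resulting network by $v_j^0,Z_j^0$. By induction, using that $h_j$ is Lipschitz, $|v_j-v_j^0|+|Z_j-Z_j^0|\lesssim\varepsilon_0$.

The first component of the atom is $v_J^0/\varepsilon$, with coefficient $\varepsilon$. It has $K=1$ and $H\lessapprox2^{l_0t}=\varepsilon^{-1/s}$. If $\beta=1$, then $\varepsilon_0=\varepsilon$ and no other component is needed.

Let $\beta>1$. Taylor's formula gives

$$v_j-v_j^0=\nabla h_j(Z_j)^{\mathsf T}(Z_j-Z_j^0)+(h_j-h_j^0)(Z_j^0)+O(\varepsilon_0^{\min(\beta,2)}).$$

We have $\varepsilon_0^{\min(\beta,2)}\le\varepsilon$ and $\varepsilon_02^{-l_0(\beta-1)}\le\varepsilon$. The second inequality allows us to replace $Z_j^0$ by $Z_j$ in the levels above $l_0$. Unrolling the recursion yields

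$$h=v_J^0+\sum_{j\le J}\ \sum_{l_0<l\le l_1}D_j\,h_{jl}(Z_j)+O(\varepsilon),$$

where $D_j$ is a fixed polynomial in the entries of the $A_i$ and of $\nabla h_i(Z_i)$.

The possible functions $D_j$ have $\zeta$-entropy $O(\zeta^{-t/(\beta-1)})$. To see this, cover the gradients at precision $\zeta$ and the $Z_i$ at precision $\zeta^{1/\min(\beta-1,1)}$, and use (F1).

For the term $(j,l)$, put $\zeta_l=\varepsilon2^{l\beta}$. Replace $D_j$ by a member $\tilde D$ of a $\zeta_l$-net, and $Z_j$ by a member $\tilde Z$ of a $2^{-l}\zeta_l$-net. The error is $O(\varepsilon)$. Use the component

$$\varepsilon^{-1}2^{l(t/2-\beta)}\,\tilde D\,\big(\psi_{l\nu}(\tilde Z)\big)_\nu .$$

Its coefficient vector has norm $O(\varepsilon)$. Its squared length is $O(\varepsilon^{-2}2^{l(t-2\beta)})$, which gives (ii). Its dimension $K\lesssim2^{lt}$ and log-cardinality $H$ satisfy

$$2^{lt}H\lesssim2^{t(l_1\beta-l)/(\beta-1)}+2^{t(l_1+l/\beta)}\lesssim2^{tl_1(\beta+1)/\beta}=\varepsilon^{-2/s},$$

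because $l_1/\beta\le l_0<l\le l_1$. Since $2^{lt}\ge\varepsilon^{-1/s}$, also $H\lesssim\varepsilon^{-1/s}$.

Finally, evaluate all components at the center of the grid cube containing $x$. As $h$ is Lipschitz, this adds $O(1/N)$ to the error. ∎

### B.3 Proof of Lemma 4.2

(i) For $p(m_0-\tilde m)$, use a source observation and $U=\{Y-\tilde m(X)\}/B$. For $p(r_0-\tilde r)$, choose with equal probability a target covariate with $U=2/B$ or a source covariate with $U=-2\tilde r(X)/B$.

Given $\hat u$, a simulated $X\sim\mu$ with $U=\hat u(X)$ represents $\hat u$. A source covariate with $U=\hat u(X)/B$ represents $p\hat u$. A random mixture of these two pairs and the pair for $pf$, with $U$ rescaled and signed, gives each stated combination. The noise of $\hat u$ is multiplied by $1-p$ or $-p$, which does not increase its proxy.

(ii) Let $\psi(x)=S^{1/2}(x,\cdot)$, so that $\|\psi(x)\|^2=S(x,x)\le n$. Call $S$ *tame* for the sketch if

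$$\big\|(S(X_i,X_j))_{i,j\le n}\big\|_{\rm op}=\Big\|\sum_i\psi(X_i)\otimes\psi(X_i)\Big\|_{\rm op}\le C_1n .$$

This condition is observable. For a large constant $C_1$, (F4) with dimension at most $N^d$ shows that it fails with conditional probability $O(1/N)$.

Condition on $\mathcal G$, outside the exceptional event. Form the centered sum of the vectors $U_i\psi(X_i)/n$, including term $i$ only while

$$\Big\|\sum_{j<i}\psi(X_j)\otimes\psi(X_j)\Big\|_{\rm op}\le C_1n.$$

Call this stopped sum $\zeta$, and set $\zeta=0$ on the exceptional event. The martingale differences $d_i$ of $\langle\zeta,\varphi\rangle$ satisfy

$$\sum_i\{d_i^2+\mathbb E(d_i^2\mid\text{past})\}\lesssim\|\varphi\|^2/n .$$

The first sum is bounded through the stopping rule, and the second through $S\preceq I$.

The inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows, as in Bercu and Touati (2008), that

$$\exp\sum_i\{d_i-d_i^2/2-\mathbb E(d_i^2\mid\text{past})/2\}$$

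has conditional expectation at most one. So $\zeta$ is conditionally sub-Gaussian with proxy $O(1/n)$. When $S$ is tame,

$$S^{1/2}\hat F=S^{1/2}F+(S^{1/2}\xi+\zeta).\tag{B.1}$$

The vector in parentheses is sub-Gaussian, with proxy increased by $O(1/n)$. Apply $S^{1/2}$ once more. The noise at any fixed $x$ has proxy $\lessapprox S(x,x)/N\le N^{-\eta}$, and a union bound over the $N^d$ cubes finishes the proof. ∎

We record a consequence. Let $S$ be as in (ii), of rank at most $K$, and let $\hat F,\hat F'$ be independent sketches. Independent sub-Gaussian vectors $\zeta,\zeta'\in\mathbb R^K$ with proxy $\sigma^2$ satisfy, for $|y|\sigma^2<1$,

$$\mathbb Ee^{y\langle\zeta,\zeta'\rangle}\le\mathbb Ee^{y^2\sigma^2|\zeta|^2/2}\le(1-y^2\sigma^4)^{-K/2}.$$

Combine this with (B.1), and discard the exceptional events of the two sketches, which do not depend on $S$. Outside a further event of probability $6e^{-x}$, tameness of $S$ for both sketches implies

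$$|\hat F(S\hat F')-\langle F,SF\rangle|\lessapprox\sqrt{\frac{x\langle F,SF\rangle}N}+\frac{\sqrt{Kx}+x}N .\tag{B.2}$$

### B.4 Proof of Lemma 4.3

Start with the empty list $V$, and run $k_0=\lceil6/\eta\rceil$ rounds. In round $k$, take two new sketches and define

$$G_k(W)=\langle F,(R_V-R_{V+W})F\rangle,\qquad\hat G_k(W)=\hat F\big((R_V-R_{V+W})\hat F'\big).$$

Call $W$ *admissible* if its cost is at most $A$ and $S_{V+W}$ is tame for both sketches. Append to $V$ an admissible maximizer $W_k$ of $\hat G_k(W)-2^k\operatorname{cost}(W)$, or nothing if no list is admissible. By (b), all the smoothers involved have diagonal at most $k_0N^{1-2\eta}\le N^{1-\eta}$.

**Uniform accuracy.** We claim that, outside a negligible event, all admissible lists satisfy

$$|\hat G_k(W)-G_k(W)|\le N^{-\eta/3}\{G_k(W)+\operatorname{cost}(W)\}.\tag{B.3}$$

Suppose $W$ has $q_\varepsilon$ atoms of precision $\varepsilon$. Since $q_\varepsilon\lesssim N$, there are $\exp\{O(\log^2N)\}$ possible vectors of counts.

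For each $\varepsilon$ with $q_\varepsilon>0$ and each $l$, group together the $l$th components of these atoms. The group has dimension $q_\varepsilon K_l$ and at most $\exp(q_\varepsilon H_l)$ possible values. Add the $O(\log^2N)$ groups to $V$ in increasing order of $q_\varepsilon H_l$. This writes $R_V-R_{V+W}$ as a sum of positive semidefinite increments.

Each increment is dominated by $S_{V+W}$, so it is tame when $W$ is admissible. Its rank is at most $q_\varepsilon K_l$. It is determined by the counts, its own group and the earlier groups. By the ordering, it therefore has at most $\exp(Cq_\varepsilon H_l\log^2N)$ possible values.

Apply (B.2) with $x=C'q_\varepsilon H_l\log^2N$ and take a union bound. Put $\Delta_W=\sum_\varepsilon q_\varepsilon\varepsilon^{-1/s}$. Lemma 4.1(i) gives

$$|\hat G_k(W)-G_k(W)|\lessapprox\sqrt{G_k(W)\Delta_W/N}+\Delta_W/N .$$

By (4.3), $\Delta_W/N\le N^{-\eta}\operatorname{cost}(W)$. This proves (B.3).

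**Contraction between rounds.** Define, over all lists,

$$\Gamma_k=\sup_W\{G_k(W)-2^{k-1}\operatorname{cost}(W)\}.$$

Then $0\le\Gamma_1\le\|F\|^2$. Let $W^*$ maximize $G_k-2^k\operatorname{cost}$ over all lists. Comparison with $W^\circ$ gives

$$2^k\operatorname{cost}(W^*)\le\langle F,R_{V+W^\circ}F\rangle+2^k\operatorname{cost}(W^\circ)\le2^kA.$$

The list $W^*$ does not depend on the current sketches. Hence both $W^*$ and the empty list are admissible outside a negligible event.

Comparison with the empty list, together with (B.3), shows that both $W=W^*$ and $W=W_k$ satisfy $G_k(W)\ge\frac342^k\operatorname{cost}(W)$. For both, $\Gamma_k\ge G_k(W)/3$, and so $G_k(W)+\operatorname{cost}(W)\le6\Gamma_k$. Using (B.3) again,

$$G_k(W_k)-2^k\operatorname{cost}(W_k)\ge G_k(W^*)-2^k\operatorname{cost}(W^*)-12N^{-\eta/3}\Gamma_k .$$

Now $G_{k+1}(W)=G_k(W_k+W)-G_k(W_k)$, and cost is additive. The maximality of $W^*$ therefore gives

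$$\Gamma_{k+1}\le12N^{-\eta/3}\Gamma_k .$$

Thus $\Gamma_{k_0+1}\lesssim N^{-2}$. Every nonempty list costs at least $1/N$, so (4.4) follows.

Finally, let $\Phi v=v^{\mathsf T}\phi_W$. The Woodbury identity gives

$$R_V-R_{V+W}=R_V\Phi(I+\Phi^*R_V\Phi)^{-1}\Phi^*R_V.$$

The Cauchy–Schwarz inequality now turns (4.4) into (4.5). ∎

### B.5 Proof of Lemma 4.4

The pilot is known, so it suffices to estimate $\langle c,m_0\rangle$ or $\langle c,r_0\rangle$. For $m_0$, use source pairs $(X,D)=(X,Y)$ and put $\Lambda(x)=x$. For $r_0$, let a fair coin $D\in\{0,1\}$ select a source or a target covariate, and put $\Lambda(x)=x/(1-x)$.

In both cases the nuisance is $\Lambda(\pi)$, where $\pi=\mathbb E(D\mid X)$. The law $\nu$ of $X$ has $\mu$-density bounded above and below. The function $\pi$ belongs to a known class $\Pi$ of entropy $O(\varepsilon^{-1/\gamma_g})$, on whose range $\Lambda'$ and $\Lambda''$ are bounded. Put $e_N=\|c\|N^{-\min(\gamma_g,1/2)}$.

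On the first block, let $\hat\pi$ minimize $\sum_i|c(X_i)|\{D_i-h(X_i)\}^2$ over $h\in\Pi$. By (F3),

$$\mathbb E\int|c|(\hat\pi-\pi)^2d\mu\lessapprox e_N .$$

Put $c'=c\Lambda'(\hat\pi)$. On the second block, choose $\omega\in\mathbb R^n$ to minimize

$$\sup_{h\in\Pi}\Big|\frac1n\sum_i\omega_ih(X_i)-\langle c',h\rangle\Big|+\frac{|\omega|}n .$$

The candidate $\omega_i=(c'\,d\mu/d\nu)(X_i)$ and (F3) show that the expected minimum is $\lessapprox e_N$. The weights depend on this block only through its covariates. So $n^{-1}\sum_i\omega_iD_i$ estimates $\langle c',\pi\rangle$ with mean absolute error $\lessapprox e_N$. Add $\langle c,\Lambda(\hat\pi)\rangle-\langle c',\hat\pi\rangle$ and apply Taylor's formula. ∎

### B.6 Proof of Theorem 4.1

Work on the event (4.1). There are $O(\log N)$ steps, and we discard their negligible events. Each step needs $O(1)$ sketches, each of which uses $O(\log N)$ blocks. Lemma 4.2 applies throughout because of the first bound in (4.6).

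**Stage 1.** We prove $\|M_k-f\|\le\alpha_k$ by induction. It holds for $k=0$.

At step $k$, we have $\varepsilon\ge N^{-a+4\gamma_f\eta}/2$. Since $a\le s_f/(1+2s_f)$, the price satisfies (4.3). A list within the budget has at most $2N^\eta$ atoms. Since $a\le\gamma_f$, Lemma 4.1(ii) bounds its diagonal by

$$\lessapprox N^\eta\max(N^{1-4\eta},N^{2a}),$$

which gives (b) for small $\eta$. Let $u=v^{\mathsf T}\phi$ approximate $f$ as in Lemma 4.1(iii). By (4.2), this single atom gives (a).

Write $R=R_V$ and $M=M_k$. Applying (4.4) to the same atom gives $\langle M,RM\rangle\lesssim\alpha_k^2$. Since $\|u-M\|\lesssim\alpha_k$, also $\langle u,Ru\rangle\lesssim\alpha_k^2$. Then (4.5) gives

$$|\langle RM,u\rangle|\lesssim N^{-\eta/2}\alpha_k^2,\qquad\text{while}\qquad|\langle RM,f-u\rangle|\lessapprox\alpha_k\varepsilon .$$

Using $R^2\preceq R$, we obtain

$$\|f-S_VM\|^2=\|f-M\|^2+2\langle RM,f\rangle-2\langle RM,M\rangle+\|RM\|^2\le\{1+o(1)\}\alpha_k^2 .$$

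By (4.6), the same bound holds for $\|f-w_k\|^2$. Since $M_{k+1}-f=(1-p)(w_k-f)$ and $0\le1-p\le1-B^{-2}$, the induction closes. In particular, $\|f-w\|\le2\alpha$.

**Stage 2.** By (4.6) with $y=0$,

$$\|F_{k+1}\|\le(1-B^{-2})\|F_k\|,\qquad\|u_k\|\le2\alpha,\qquad\|c_k\|\le4\alpha .$$

So $\|F_{k_1}\|\le1/N$, and the empty list gives (a).

Condition (4.3) asks that $N^{\eta-1}\varepsilon_j^{2-1/s_g}\le\rho^2$. There are two cases.

- If $s_g\le1/2$, the left side is at most $N^{\eta-2a-2b}$, because $b\le s_g(1-2a)$.
- If $s_g>1/2$, it is largest at $\varepsilon_0=N^{-a/3}$, where it is at most $N^{-1-2\eta}$ for small $\eta$.

Thus (4.3) holds. Since $b\le\min(\gamma_g,1/2)$, a list within the budget has diagonal

$$\lessapprox\frac{\alpha^2}{\rho^2}\max_j\max\big(\varepsilon_j^{2-1/\gamma_g},1\big)\le N^{2b-4\eta}N^{1-2b}=N^{1-4\eta}.$$

This gives (b).

Let $g_j$ approximate $g$ at precision $\varepsilon_j$, and put $g_{-1}=0$. The difference $g_j-g_{j-1}$ is represented by at most two atoms, of total cost $O(\rho^2/\varepsilon_j^2)$. Its coefficient norm and its $L_2$ norm are both $\lessapprox\varepsilon_j$; for $j=0$ this uses (4.1). Hence (4.5) gives

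$$|\langle R_{V_k}F_k,g_j-g_{j-1}\rangle|\lessapprox\rho .$$

The remainder after the finest precision contributes $\lessapprox\alpha N^{-b}$. Summing over $j$ and $k$, the last two terms of (4.7) have inner product $\lessapprox\rho$ with $g$.

**The estimated terms.** By Lemma 4.4, the second term of (4.7) is estimated with mean absolute error $\lessapprox\alpha N^{-b}$.

For the first term, the sum of copies has sub-Gaussian noise with proxy $\lessapprox1/N$. The inner product of this noise with $pg$ has mean absolute value $\lessapprox N^{-1/2}\|g\|$. The sum itself has norm $\lessapprox\|f\|+\alpha+N^{-\eta/3}$. For small $\eta$, applying the sketch of $pg$ therefore adds an error with conditional standard deviation $\lessapprox N^{-1/2-\eta/3}$.

Outside the discarded events, the total mean absolute error is $\lessapprox\rho+N^{-1/2-\eta/3}$. Since $a+b=\min(\lambda,a+1/2)$, Markov's inequality proves the theorem. ∎

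## C Proof of Theorem 5.1

Condition on the reserve. The differences $\Psi_i(\theta_0;\tilde r,\tilde{\mathbf m})-\Psi_i^0$ are i.i.d. with mean $-\Xi$. By (4.1), their second moments are $o_p(1)$. Therefore

$$\frac1{N_0}\sum_i\hat\Psi_i(\theta_0)=\frac1{N_0}\sum_i\Psi_i^0+(\hat\Xi-\Xi)+o_p(N^{-1/2}).\tag{C.1}$$

For the mean, $\hat\theta-\theta_0$ equals the left side divided by $N_0^{-1}\sum_i\delta_i/\tau=1+O_p(N^{-1/2})$. Theorem 4.1 gives (i).

In (ii), $\hat\Xi-\Xi=o_p(N^{-1/2})$. The $\hat\Psi_i(\theta_0)$ are uniformly bounded with probability tending to one. Their empirical second moment matrix is $\Omega+o_p(1)$, where $\Omega=\operatorname{Var}(\Psi_i^0)$, and their average $\bar\Psi$ is $O_p(N^{-1/2})$. Under these three conditions, the standard EL expansion (Owen, 2001, Section 11.2) gives

$$\ell(\theta_0)=N_0\bar\Psi^{\mathsf T}\Omega^{-1}\bar\Psi+o_p(1).$$

Now apply (C.1) and the central limit theorem. ∎
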